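# Learning-guided sampling: exact laws under a query cap

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to draw an exact sample from approximate prefix masses when every execution must respect a query cap. For an unrestricted target on $n$ bits and a pointwise guide with factor $R\le 9/4$, the optimal cap is $2^{\sqrt{2n\log_2R}}$ up to a polynomial in $n$, although $O(n^2)$ queries suffice at fixed error. A known class of $M$ targets reduces the exact cap to $O(n\log M)$. More generally, with $\Lambda=\min\{\log(1/\delta),\log M\}$, the cap at error $\delta$ is $\min\{M,\,n\sqrt{\Lambda\log M},\,n^2\Lambda\}$ up to logarithms, provided $\Lambda\le e^{c\sqrt n}$. Under one-sided safety and bounded stopped capacity, the exact cap is $M-1$ whenever $n\ge4\lceil\log_2M\rceil$. The lower bounds show that a very accurate capped sampler must also work on guides that violate its assumptions. The upper bounds construct unbiased estimators whose total mass is controlled on every execution.

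## 1 Introduction

Can a sampler that sees only approximate prefix masses be exact and also be certain to stop early? Golowich, Moitra, and Rohatgi [2] introduced guided sampling from a known finite class. Mausberg [1] determined its worst-case cost at fixed error as $\min\{M,n\sqrt{\log M},n^2\}$ up to logarithms. Mausberg also gave exact capped samplers for a known background plus one unknown atom of weight $\alpha$. On those classes, error zero costs only a constant factor more than error $\alpha/4$. We show that general classes behave differently. At error zero, $\sqrt{\log M}$ becomes $\log M$, and the quadratic bound becomes $2^{\Theta(\sqrt n)}$.

The obstruction is algebraic. The output probabilities of a capped sampler are low-degree polynomials in the hidden data. If they are correct on all legal instances, they stay correct on some illegal ones, including instances whose guide conceals a heavy component. The sampler must therefore be able to search for a component that no legal instance contains.

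### 1.1 Model

We use the model of [1]. A distribution $\mu$ on $\{0,1\}^n$ assigns to a prefix $u$ the mass $\mu(u)$ of its extensions. The unknown target lies in a known class of at most $M$ distributions, and $M=\infty$ means no restriction. The sampler queries a fixed guide $h\ge0$ on prefixes, with $h(\emptyset)=1$ and $h(x)=\mu(x)$ at every leaf. Only queries are counted.

A sampler has *cap* $q$ if no execution makes more than $q$ queries. Every execution returns a string, and the error is the total variation distance between the output law and $\mu$. We regard a sampler as a random query tree of depth $q$, completed arbitrarily on transcripts that no legal guide produces. It can then be run on any function $h$.

A guide is *pointwise with factor $R$* if $\mu/R\le h\le R\mu$. It is *safe* if, with $0/0=0$,

$$h\le\tfrac94\mu,\qquad \max_{A\text{ prefix-free}}\ \sum_{u\in A}\frac{\mu(u)^2}{h(u)}\le\tfrac94.$$

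This maximum is the stopped capacity. Let $Q_R(n,M,\delta)$ and $Q_{\rm safe}(n,M,\delta)$ be the least caps achieving error $\delta$ in the two models, maximized over classes. Put $Q_{\rm pw}=Q_{9/4}$.

For $M\ge2$ and $\delta<1/2$, these quantities lie between $1$ and $M-1$. Two point masses require a query, and querying a leaf where two remaining candidates differ eliminates at least one. Lower bounds pass to longer strings by appending zeros, with exact guide values on the new levels.

We write $|V|$ for the total mass of a measure $V$. Unmarked logarithms are natural, and implicit constants are absolute.

### 1.2 Pointwise guidance

**Theorem 1.1 (Exact sampling without a class).** *Let $n\ge2$, $1\le R\le9/4$, and $\sigma=\sqrt{2n\log_2R}$. There are absolute constants $c_0,c_1>0$ such that*

$$c_0n^{-3}\,2^\sigma\le Q_R(n,\infty,0)\le c_1n^5\,2^\sigma. \tag{1}$$

*For every $M\ge2$, moreover, $Q_R(n,M,0)\ge c_0n^{-3}\min\{\log M,2^\sigma\}$.*

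Thus a polynomial cap is possible exactly when $R=1+O(\log^2n/n)$.

**Theorem 1.2 (Finite classes and precision).** *For $n,M\ge2$ and $0\le\delta\le1/16$, put*

$$\Lambda=\min\{\log(1/\delta),\log M\},\qquad L=\log\big(n(2+\Lambda)\big),$$

$$K(n,M,\delta)=\min\big\{M,\ n\sqrt{\Lambda\log M},\ n^2\Lambda\big\}.$$

*There are absolute constants $c_0,c_1>0$ such that*

$$\frac{c_0}{L^7}K(n,M,\delta)\le Q_{\rm pw}(n,M,\delta)\le c_1K(n,M,\delta), \tag{2}$$

*where the lower bound assumes $\Lambda\le e^{c_0\sqrt n}$.*

At error zero the rate is $\min\{M,n\log M\}$, and this rate is already reached at error $1/M$. For $M=\lfloor e^n\rfloor$, exactness raises the cost from $\tilde\Theta(n^{3/2})$ to $\tilde\Theta(n^2)$. For very large classes the rate is $n^2\log(1/\delta)$, so each further bit of precision costs about $n^2$ queries. The upper bound of [2, Theorem 3.2] is $n\sqrt{\log M}$ times a polynomial in $\log(1/\delta)$ and $\log\log M$. Equation (2) replaces that polynomial by $\sqrt\Lambda$.

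Section 2 introduces the extrapolation argument and determines the exact cap in the safe model. Section 3 proves Theorem 1.1. Section 4 and Appendix A prove the upper and lower bounds of Theorem 1.2.

## 2 Safe guidance and identification

Exact sampling from the atom classes of [1, Theorem 3.6] costs $O(\sqrt{nM})$ safe queries. In general it saves nothing over identifying the target.

**Theorem 2.1 (Exact safe cap).** *If $M\ge2$ and $n\ge4\lceil\log_2M\rceil$, then*

$$Q_{\rm safe}(n,M,0)=M-1.$$

*The lower bound uses guides with $h\le\mu$ and stopped capacity at most $2$.*

In particular, the unrestricted safe cap is $2^{\Theta(n)}$.

**Lemma 2.2 (Extrapolation).** *Let $(\mu_Y,h_Y)$ be indexed by $Y\in\{0,1\}^W$. Suppose each value $h_Y(u)$ and each leaf mass $\mu_Y(x)$ depends on at most $r$ coordinates of $Y$. If a sampler with cap $q\ge1$ has output law $\mu_Y$ on $h_Y$ whenever $Y$ has at most $qr$ ones, then it does so for every $Y$.*

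*Proof.* With its seed fixed, the sampler is a decision tree of depth at most $qr$ in the bits of $Y$. Hence $\mathbb P_Y(X=x)-\mu_Y(x)$ is a multilinear polynomial of degree at most $qr$. If it is nonzero, take an inclusion-minimal set whose monomial has a nonzero coefficient. At the indicator of that set the polynomial equals that coefficient. This indicator has at most $qr$ ones, a contradiction. $\square$

We also use the counting bound of [1, Lemma 4.3].

**Lemma 2.3 (A hidden group).** *Let $g$ be uniform among $G$ groups. Suppose each query names at most one group, and its answer depends on $g$ only through whether it names $g$. A sampler with cap $q$ outputs a string in group $g$ with probability at most $(q+1)/G$.*

*Proof.* Fix the seed and answer as if no query named $g$. The queries and output of this run name at most $q+1$ groups. For any other $g$, the true run is the same and its output misses $g$. $\square$

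*Proof of Theorem 2.1.* Put $d=\lceil\log_2M\rceil$, and let $\nu$ be uniform on a set $S\subseteq\{0,1\}^d$ of size $M$. With $U_{3d}$ uniform on $3d$ bits, the class consists of

$$\mu_g=U_{3d}\otimes\big((1-1/M)\delta_g+\nu/M\big),\qquad g\in S.$$

Let $Y$ have one bit for each $y\in\{0,1\}^{3d}$. Set $h_{g,Y}(yv)=2^{-3d}\nu(v)/M$ when $Y_y=1$ and $0<|v|<d$. Use exact masses elsewhere.

Then $h\le\mu_g\le M^2h$. If $Y$ has at most $M$ ones, the altered prefixes lie in subtrees of total mass at most $M2^{-3d}\le M^{-2}$. The capacity is therefore at most $2$.

Consider an exact sampler with cap $1\le q\le M$. By Lemma 2.2 with $r=1$, it remains exact when every bit of $Y$ is one. For that guide, answers at proper prefixes do not involve $g$, and a leaf $yv$ reveals only whether $v=g$. Lemma 2.3 gives

$$\frac{q+1}{M}\ge1-\frac1M+\frac1{M^2}.$$

Thus $q\ge M-1$, and identification attains this cap. $\square$

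## 3 Sampling without a class

A pointwise guide must be accurate everywhere, so the previous construction is unavailable. We extrapolate in the target instead.

### 3.1 The lower bound

Put $m_*=\min\{\log M,2^\sigma\}$. Since one query is always necessary, we may assume that $n$ is large and $m_*\ge n^3$. Then $\sigma\ge3\log_2n$ and $R\ge1+1/n$. Define

$$\gamma=\frac{R^2}{1+1/n},\qquad \kappa=\lceil\sigma+\log_2(2n)\rceil,\qquad G=2^\kappa,\qquad r=\left\lfloor\frac{n-\kappa}{\lceil\sigma\rceil}\right\rfloor.$$

Since $\kappa\le2\sigma$, we have $n/(\sigma+1)-3\le r\le n/\sigma$. Together with $\log_2R^2=\sigma^2/n<5/2$ and $(1+1/n)^r<4$, this gives

$$2^{\sigma-11}\le\gamma^r\le2^\sigma\le\frac G{2n}. \tag{3}$$

Let $W$ be the power of two in $(m_*/4,m_*/2]$. A string consists of a group $a\in\{0,1\}^\kappa$ and $r$ blocks $j_1,\dots,j_r\in[W]$. Its length is at most $n$. For a group $g$ and a table $Y\in\{0,1\}^W$, put $P=\prod_{t\le r}\gamma^{Y_{j_t}}$ and

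$$\mu_{g,Y}(a,j_1,\dots,j_r)=\frac1{GW^r}\times\begin{cases}P,&a=g,\\ (G-P)/(G-1),&a\ne g.\end{cases}$$

The sum over $a$ is $W^{-r}$, so this is a distribution for every table. There are at most $G2^W\le2^{m_*}\le M$ such targets.

The guide is exact at leaves. At a proper prefix $u$ that extends $g$ and contains $t$ complete blocks, set

$$h(u)=R\,2^{-|u|}\prod_{i\le t}\gamma^{Y_{j_i}}.$$

At all other proper prefixes set $h(u)=2^{-|u|}$.

**Lemma 3.1 (Sparse tables).** *If $Y$ has at most $W/(11n^2)$ ones, this guide is pointwise with factor $R$.*

*Proof.* The mean $\bar w$ of $\gamma^{Y_j}$ over $j$ is at most $1+1/(2n^2)$, so $1\le\bar w^r\le1+1/n$. Inside group $g$, the ratio $R\mu(u)/h(u)$ is an average of $\gamma^{Y_j}$ over completions of the current block, times $\bar w^{r-t-1}$. It lies between $1$ and $\gamma(1+1/n)=R^2$.

Relative to the uniform law, each leaf outside $g$ has mass in $[1-1/(2n),1]$ by (3), and the whole group $g$ has mass in $[1,1+1/n]$. Both intervals lie in $[1/R,R]$. This covers the remaining prefixes. $\square$

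*Lower bounds in Theorem 1.1.* Suppose an exact sampler has cap $q\le W/(11n^3)$. Each guide value and leaf mass depends on at most $r\le n$ table entries. By Lemmas 3.1 and 2.2, the sampler is exact on the all-ones table, where group $g$ has mass $\gamma^r/G$. Lemma 2.3 then gives $q+1\ge\gamma^r$. Hence every exact sampler has

$$q\ge\min\{W/(11n^3),\ 2^{\sigma-11}-1\}=\Omega(m_*/n^3).\qquad\square$$

### 3.2 Bounded estimators

Rejection sampling turns a bounded unbiased estimator into an exact sampler that sometimes fails. The failure probability is known, so it can be absorbed by one leaf.

**Lemma 3.2 (Absorbing failure).** *Suppose a procedure with cap $q$ returns a random nonnegative measure $V$ with $\mathbb EV=\mu$ and $|V|\le2$ on every execution. Under pointwise guidance with $R\le9/4$, exact sampling has cap $O(n(q+1))$.*

*Proof.* Descend from the root, always taking a child with the larger guide value. Each step keeps at least a fraction $1/(2R^2)$ of the mass. The resulting leaf $x_0$ has known mass $a\ge(2R^2)^{-n}$. If $a=1$, output it.

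Otherwise make $T=\lceil4n\log(2R^2)\rceil\ge4$ independent trials. A trial draws $V$, returns each $x\ne x_0$ with probability $V(x)/2$, and otherwise fails. A successful trial has law $\mu(\cdot\mid X\ne x_0)$. All trials fail with probability

$$f=\Big(\frac{1+a}2\Big)^T\le e^{-T(1-a)/2}\le a.$$

The last step uses $e^{-T/4}\le a$ when $a\le1/2$, and $e^{-2(1-a)}\le a$ otherwise. If some trial succeeds, output the first success with probability $(1-a)/(1-f)$. In every other case output $x_0$. The output law is $\mu$. $\square$

### 3.3 Good and bad runs

Consider a standard particle filter with $m=\lceil n^2R^4\log(nR^n)\rceil=O(n^3)$ particles. All start at the root, and $S_0=1$. Given particles $u_1,\dots,u_m$ at depth $t$, query their children and put

$$S_{t+1}=\frac{S_t}m\sum_i\frac{h(u_i0)+h(u_i1)}{h(u_i)}.$$

Draw $m$ new particles independently, choosing $u_ib$ with probability proportional to $h(u_ib)/h(u_i)$.

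Assign weight $S_t/(mh(u))$ to a particle $u$ at depth $t$. Each child of positive mass receives its parent's weight in expectation. Thus the final particles $x_i$ give a measure

$$V=\frac{S_n}m\sum_i\delta_{x_i},\qquad \mathbb EV=\mu,\qquad |V|=S_n\le R^{2n}.$$

A run uses at most $2mn$ queries.

Cut the levels into $r=\lceil n/k\rceil$ blocks of length at most $k=\max\{1,\lceil\sigma\rceil\}$. A block of length $l$ is *bad* if $S$ grows across it by more than a factor $R^2(1+1/n)^l$. A run is *good* if it has no bad block. On a good run,

$$|V|\le eR^{2r}\le A:=\lceil eR^22^\sigma\rceil. \tag{4}$$

Write $\mu_0=\mathbb E[V;\text{good}]$ and $\mu_1=\mu-\mu_0$.

**Lemma 3.3 (Estimating the bad runs).** *With cap $O(m(n+2^k))$, one can produce a nonnegative measure $V_1$ with $\mathbb EV_1=\mu_1$ and $|V_1|\le1$ on every execution.*

*Proof.* The quantity $Z_t=(S_t/m)\sum_i\mu(u_i)/h(u_i)$ is within a factor $R$ of $S_t$. Given the past, $Z_{t+1}/Z_t$ is the average of $m$ independent variables in $[0,R^2]$ with mean one. A bad block contains a level at which this ratio exceeds $1+1/n$. By Hoeffding's inequality, the conditional probability that a block is bad, given any earlier history, is at most

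$$n\exp\big(-2m/(n^2R^4)\big)\le R^{-2n}/n. \tag{5}$$

Choose $j\in[r]$ uniformly and run the first $j-1$ blocks. Return zero if one is bad. Otherwise query every descendant of the current particles within block $j$. This determines the law of the run through that block, including the probability $p$ that it is bad.

Return zero if $p=0$. Otherwise draw block $j$ conditionally on being bad, finish the run normally, and return $V_1=rpV$. Its expectation is

$$\sum_{j\le r}\mathbb E[V;\ \text{the first bad block is }j]=\mu_1.$$

By (5), $|V_1|\le rpR^{2n}\le1$. $\square$

### 3.4 The upper bound

Rejection on the good runs needs about $A$ trials. Attaching Lemma 3.3 to each trial would cost $A2^k$. The following identity lets us use it only once.

*Upper bound in Theorem 1.1.* Draw $V_1$, and independently make $A$ trials. A trial runs the filter. If the run is good, it returns $x$ with probability $V(x)/A$, which is valid by (4). In all other cases it fails. Its success probability is

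$$a=|\mu_0|/A=\mathbb E\hat a,\qquad \hat a:=(1-|V_1|)/A.$$

If the first success is trial $\tau$ and it returns $X$, put $V_0=(1+(A-\tau)\hat a)\,\delta_X$. If there is none, put $V_0=0$. By independence,

$$\mathbb EV_0=\frac{\mu_0}A\sum_{t=1}^A(1-a)^{t-1}\big(1+(A-t)a\big)=\mu_0.$$

The sum telescopes because $1+(A-t)a=(A-t+1)-(1-a)(A-t)$.

Thus $V_0+V_1$ has mean $\mu$, and its mass is at most $1+A\hat a+|V_1|=2$. It uses $O(m(nA+2^k))=O(n^42^\sigma)$ queries. Lemma 3.2 completes the proof of (1). $\square$

The superpolynomial cost disappears if only the expected number of queries is bounded. Take a single block, so that $A=\lceil eR^2\rceil$ suffices, and increase $m$ by $\lceil n^3R^4\rceil$, so that $|V_1|\le2^{-n}$. Replace $V_1$ by $2^nV_1$ with probability $2^{-n}$ and by zero otherwise. The sampler remains exact and makes $O(n^5)$ queries in expectation.

## 4 Sampling from a finite class

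A finite class lets us control the mass of an estimator from both sides. Two runs then replace the rejection loop. Throughout this section,

$$R=9/4,\qquad B=2R^2,\qquad k=\lceil12B\rceil,\qquad H=\log M.$$

**Lemma 4.1 (Two runs).** *Suppose a random nonnegative measure satisfies $1/2\le|V|\le3/2$ on every execution, and $\|\mathbb EV-\mu\|_1\le\varepsilon$. Two independent copies yield a sample with error at most $\varepsilon$.*

*Proof.* Select $V_1$ with probability $(1+|V_1|-|V_2|)/2$ and $V_2$ otherwise. Sample from the normalization of the selected measure. By symmetry, the output law is

$$\mathbb EV+(1-\mathbb E|V|)\,\mathbb E\big[V/|V|\big].$$

Its $\ell_1$ distance from $\mu$ is at most $2\varepsilon$. $\square$

### 4.1 Advancing a particle

We use a weighted form of the halving scan from [2, Section 2.1] and [1, Appendix A]. A particle is a prefix $u$ with known positive guide value, together with a weight $\omega$. Its *load* is $\omega h(u)$. Start with $N$ particles of weight $1/N$ at the root. The particles represent the measure

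$$V=\sum_{(u,\omega)}\omega\,\mu|_u, \tag{6}$$

where $\mu|_u$ is the restriction of $\mu$ to extensions of $u$. The algorithm knows $V$ once all particles are leaves.

Maintain the set $\mathcal V$ of candidates within a factor $R$ of every answer received. To *advance* $(u,\omega)$ to depth $t>|u|$, proceed as follows.

1. Fix the uniform mixture $\eta$ of $\mathcal V$. Draw $k$ prefixes $x_i$ of length $t$ whose laws average to $\eta(\cdot\mid u)$.
2. Walk from $u$ toward each $x_i$, querying both children before each step. Stop at the first node $v_i$ having a child $v'$ with $h(v')>2R\eta(v')$. If the walk reaches $x_i$, put $v_i=x_i$.
3. Replace the particle by particles at $v_i$ of weight $\omega\eta(u)/(k\eta(v_i))$, dropping those with $h(v_i)=0$. Update $\mathcal V$.

The advance is *clean* if all $k$ walks reach depth $t$.

**Lemma 4.2 (Advances).** *An advance preserves (6) in conditional expectation. Each new load is at most $B/k$ times the old load. At most $\log_2M$ advances in an execution are not clean.*

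*Proof.* The possible stopping nodes form a prefix-free set covering the support of $\eta$ below $u$. Each receives expected weight $\omega$. Since $\mu\in\mathcal V$, this proves the first assertion.

All remaining candidates are consistent with $h(u)$, so $h(u)/R\le\eta(u)\le Rh(u)$. The stopping rule then gives $h(v_i)\le2R\eta(v_i)$, including when $v_i=u$. These inequalities bound the new loads.

After an advance that is not clean, every surviving candidate $\phi$ has $\phi(v')\ge h(v')/R>2\eta(v')$ at the offending child. Fewer than half the candidates survive. $\square$

### 4.2 Balanced draws

Independent draws concentrate only with high probability. Exactness requires concentration with certainty, without changing the mean.

**Lemma 4.3 (Balanced draws).** *In round $t\le N$ we are given a distribution $\eta_t$ on a finite set and $M$ functions $f_{t,\phi}$ with values in $[0,B]$ and $\eta_t$-mean one. They may depend on the past. One can draw $x_{t,1},\dots,x_{t,k}$, with conditional laws averaging to $\eta_t$, so that on every execution and for every $\phi$,*

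$$\left|\frac1{Nk}\sum_{t,i}f_{t,\phi}(x_{t,i})-1\right|\le\frac{2B}k+B\sqrt{\frac{2\log(2M)}N}. \tag{7}$$

*Proof.* Index the $2M$ functions $\pm(f_{t,\phi}-1)$ by $j$. Let $g_t(j)\in[-B,B]$ be the average of function $j$ over the draws of round $t$. For $\lambda>0$, let $\pi_t(j)$ be proportional to $\exp(\lambda\sum_{s<t}g_s(j))$.

Before drawing, form the $\pi_t$-average of the $2M$ functions. It has mean zero and values in $[-B,B]$. Sort the points by its value, and let $x(\cdot)$ be the quantile map of $\eta_t$ in this order. With $U$ uniform on $(0,1)$, take

$$x_{t,i}=x\big((i-1+U)/k\big).$$

These laws average to $\eta_t$. An equally spaced Riemann sum of a monotone function differs from its integral by at most its range divided by $k$. Hence $\sum_j\pi_t(j)g_t(j)\le2B/k$ for every $U$.

Hoeffding's lemma, applied to $\pi_t$, gives

$$\log\sum_j\pi_t(j)e^{\lambda g_t(j)}\le\frac{2\lambda B}k+\frac{\lambda^2B^2}2.$$

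The left sides sum to $\log\big((2M)^{-1}\sum_j\exp(\lambda\sum_tg_t(j))\big)$. Keep one term and choose $\lambda=\sqrt{2\log(2M)/(NB^2)}$ to obtain (7). $\square$

### 4.3 The exact sampler

*Upper bound in Theorem 1.2 for $\delta\le1/M$.* We give an exact sampler with cap $O(nH)$. Identification supplies the term $M$.

Advance the $N$ root particles to depth $n$, one at a time. Let $\eta_t$ be the mixture used for particle $t$. For $\phi\in\mathcal V$ and a leaf $x$ in the support of $\eta_t$, let $v$ be the first proper prefix of $x$ having a child $v'$ with $\phi(v')>B\eta_t(v')$. Put $v=x$ if there is none, and define

$$f_{t,\phi}(x)=\phi(v)/\eta_t(v).$$

This function is computable without queries and takes values in $[0,B]$. Its mean is one because the nodes $v$ partition the support of $\eta_t$. For eliminated candidates put $f_{t,\phi}=1$.

Choose the draws for the root advances by Lemma 4.3. Afterwards advance unfinished particles with independent draws until only leaves remain. Lemma 4.2 bounds the number of these extra advances by $k\log_2M$ and gives $\mathbb EV=\mu$.

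If root advance $t$ is clean, every child $v'$ that it examines has $\mu(v')\le Rh(v')\le B\eta_t(v')$. Its contribution to $|V|$ is therefore

$$\frac1{Nk}\sum_i\frac{\mu(x_{t,i})}{\eta_t(x_{t,i})}=\frac1{Nk}\sum_if_{t,\mu}(x_{t,i}).$$

The leaves produced directly by any advance contribute at most $B/N$. Accounting for the extra advances and the root advances that are not clean, we get, on every execution,

$$\big||V|-1\big|\le\frac{2B}k+B\sqrt{\frac{2\log(2M)}N}+\frac{B(k+1)\log_2M}N.$$

For $N=\lceil cH\rceil$ with $c$ large, the right side is at most $1/2$. Each advance costs at most $2kn$ queries. Lemma 4.1 gives an exact sample with cap $O(nH)$. $\square$

### 4.4 Positive error

*Upper bound in Theorem 1.2 for $\delta>1/M$.* Here $\Lambda=\log(1/\delta)<H$, and identification again supplies the term $M$. First suppose $H<n^2\Lambda$, and put

$$r=\big\lceil\sqrt{H/\Lambda}\big\rceil\le n,\qquad N=\big\lceil c\sqrt{H\Lambda}\big\rceil.$$

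Cut the levels into $r$ blocks of length at most $\lceil n/r\rceil$. In each block, advance particles with independent draws until all reach its end. Then thin them one at a time: keep a particle with probability $N$ times its load, and rescale its load to $1/N$ if it is kept. Abort if more than $2RN$ particles remain. After an abort, or if the final mass is outside $[1/2,3/2]$, return a fixed unit point mass.

Consider the process without aborts. The measure (6) is a martingale, and each advance or thinning step changes its mass $Z$ by $O(1/N)$. Let $\tau$ be the first step with $|Z-1|>1/2$. A particle of load $1/N$ contributes at least $1/(RN)$ to $Z$. Thus no abort occurs before $\tau$, and the process stopped at $\tau$ has $O(Nr+H)$ steps. For large $c$, Azuma's inequality gives

$$\mathbb P(\tau<\infty)\le2\exp\left(-\Omega\Big(\frac{N^2}{Nr+H}\Big)\right)\le\frac\delta3.$$

We have $Z_\tau\le2$. By optional stopping, the mean of the returned measure is within

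$$\mathbb E[Z_{\rm final}+1;\ \tau<\infty]=\mathbb E[Z_\tau+1;\ \tau<\infty]\le\delta$$

of $\mu$ in $\ell_1$. Lemma 4.1 applies. The abort rule and Lemma 4.2 limit every execution to $O(Nr+H)$ advances, each costing $O(n/r)$. The cap is $O(n\sqrt{H\Lambda})$.

If $H\ge n^2\Lambda$, take $r=n$ and $N=\lceil cn\Lambda\rceil$. Replace an advance by the step that puts $k$ particles of weight $\omega/k$ on each child with positive guide value. This preserves (6), and loads remain at most $1/N$. The same argument, now with $O(Nn)$ steps, gives cap $O(n^2\Lambda)$ without using the class. $\square$

## 5 The remaining gaps

The polynomial factors in (1) do not match, and we have not optimized the factor $L^7$ in (2). When $\Lambda>e^{c_0\sqrt n}$, the two theorems still determine the exact cap as $\min\{\log M,2^\sigma\}$ up to a polynomial in $n$. We do not determine the cost of positive error in that range.

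### 5.1 Related work

The quadratic bound for approximate sampling, up to logarithms, goes back to Sinclair and Jerrum [3] and Hayes and Sinclair [4]. A particle filter with an outer rejection loop also has polylogarithmic dependence on $1/\delta$ [5]. The general pointwise lower bounds of [1, 2] concern fixed error and do not exceed $n^2$.

Jerrum, Valiant, and Vazirani [6] obtain exact samples from sufficiently accurate counts, but their generator may report failure. Göbel, Liu, Manurangsi, and Pappik [7] make approximate samplers exact in expected polynomial time by adding a rare exhaustive branch, as in the remark ending Section 3. Theorem 1.1 shows that in the prefix model some execution must be expensive, and determines how expensive. Zhang [8] shows that an exact sampler for weights known within intervals must sometimes read every weight. There the normalizing constant is unknown, whereas here it is known and our upper bounds depend on it.

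The polynomial representation of decision trees is standard [9]. Its analogue for coin tosses underlies the theory of Bernoulli factories [10], and Nacu and Peres [11] use complex biases to show that fast factories compute analytic functions. Appendix A combines that idea with the hidden table and first-failure oracle of [1]. Lemma 3.3 samples a union of events in the manner of Karp, Luby, and Madras [12]. Lemma 4.3 combines exponential weights [13] with systematic sampling. Its aim, balance with prescribed marginals, is that of balanced survey designs [14].

## AI disclosure

This paper was written by an AI model. Its proofs have not been machine-checked.

## A Proof of the finite-class lower bound

At positive error the identity in Lemma 2.2 holds only approximately. We replace the degree bound by a growth bound in the complex plane.

**Theorem A.1 (Parameterized lower bound).** *Let $\ell\ge8$, $s\ge100$, $r\ge4s$, and $b\ge1$ be integers. Put $q=\ell r^2b$ and $T=20s^3b$, and suppose $6(q+1)\le e^{s/10}$. Let $W$ be the power of two in $[4r^2T,8r^2T)$. There is a class on at most $r(\log_2W+2\ell)$ bits, of logarithmic size at most $9r^2T\log(2\ell)$, on which no sampler with cap $q$ has error at most $4^{-T}$ for all pointwise factor-$9/4$ guides.*

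### A.1 The hard class

We recall the table of [1, Appendix B.1]. Row $j\in[W]$ has a location $I_j\in[\ell]$ and a label $Y_j\in\{0,1\}$. Put $e_i=1^{i-1}0^{\ell-i+1}$ for $1\le i\le\ell+1$. A block is a binary row address followed by some $e_i$. Its weight is

$$w(j,e_{\ell+1})=1,\qquad w(j,e_{I_j})=1+Y_j/2,$$

and zero otherwise. On sequences $y$ of $r$ blocks, define the measure

$$\rho(y)=\prod_{t\le r}\frac{w(y_t)}{9W/4},\qquad |\rho|=\Big(1+\tfrac29\big(\bar Y-\tfrac12\big)\Big)^r, \tag{8}$$

where $\bar Y$ is the mean label. Call the table *balanced* if $|\bar Y-1/2|\le1/r$. In that case all powers up to $r$ of the base in (8) lie in $[3/4,4/3]$.

For a prefix $v$, let $\tilde\rho(v)$ be the product of the factors in (8) over its complete blocks. If $v$ ends in a nonempty partial block, multiply by $\beta/(9W/4)$, where $\beta$ is:

- $9J/4$ for an incomplete address compatible with $J$ rows;
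- $3/2$ for a complete address followed only by ones;
- the weight of the unique completion otherwise.

Put $\tilde\rho(v)=0$ if $v$ has no valid completion. In the first two cases, the true total weight of the completions lies in $[2J,5J/2]$ and in $\{1,2,5/2\}$, respectively. Thus for balanced tables $\tilde\rho$ is within a factor $(5/3)(4/3)<9/4$ of $\rho$. It is exact on complete sequences.

The value $\tilde\rho(v)$ can be found by testing guesses $I_j=i$, where a successful test also reveals $Y_j$. Test the guesses specified by $v$ in order, omitting those already decided. The first failure makes the value zero. Each evaluation therefore incurs at most one failed test.

Let $\nu$ be uniform on the $(W(\ell+1))^r$ block sequences, so that $\rho\le\ell^r\nu$ for every table. Put $\kappa=\min\{r\ell,T\}$ and $G=2^\kappa$. For hidden groups $g,g'\in\{0,1\}^\kappa$, define

$$\mu(a,y)=\frac1G\Big(\nu(y)+\tfrac13\rho(y)\mathbf 1\{a=g\}-\tfrac13\xi(a,y)\Big), \tag{9}$$

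with compensation

$$\xi(a,y)=\begin{cases}\rho(y)/G,&r\ell\le T,\\ |\rho|\,\nu(y)\mathbf 1\{a=g'\},&r\ell>T.\end{cases}$$

In both cases $|\xi|=|\rho|$. For balanced tables we also have $\xi(a,y)/3\le\nu(y)/2$, using $G\ge\ell^r$ in the first case. Hence (9) is a distribution. The class consists of these targets for balanced tables. It has at most $G^2(2\ell)^W$ members, and its length and size satisfy Theorem A.1.

The guide is exact at leaves and equals $2^{-|u|}$ for $|u|<\kappa$. At any other proper prefix $(a,v)$ it is

$$h(a,v)=\frac1G\Big(\nu(v)+\tfrac13\tilde\rho(v)\mathbf 1\{a=g\}\Big).$$

The compensation changes the background by at most a factor two, and every group has mass in $[1/(2G),2/G]$. The guide is therefore pointwise with factor $9/4$.

### A.2 Complex biases

For real $|z|\le r$, let $\mathbb P_z$ choose all locations and labels independently. Locations are uniform, and each label is one with probability $p=1/2+z/(2r)$. Expectations under $\mathbb P_z$ are polynomials in $z$, which we also evaluate at complex points.

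**Lemma A.2 (Growth).** *A deterministic procedure tests guesses adaptively, with at most $q$ failures, and then accepts or rejects. Its acceptance probability $f(z)$ satisfies*

$$|f(z)|\le\exp\big(5q|z|^2/(\ell r^2)\big)\qquad(z\in\mathbb C,\ |z|\le r).$$

*Proof.* A transcript revealing $D$ labels, $i$ of them ones, has probability $p^i(1-p)^{D-i}$ times a nonnegative factor independent of $z$. Put $\lambda=|z|^2/(2r^2)\le1/2$. Then

$$|p|+|1-p|\le\sqrt{1+|z|^2/r^2}\le e^\lambda.$$

Summing absolute values gives $|f(z)|\le\mathbb Ee^{\lambda D}$, where labels now have the real bias $|p|/(|p|+|1-p|)$.

Call a test *early* if its row has had fewer than $\ell/2$ failures. At most $2q/\ell$ successes are not early. An early test succeeds with conditional probability $\pi\le2/\ell$, because the location is uniform among those not excluded. For $\zeta=1+8\lambda/\ell\le3/2$,

$$\pi(e^\lambda-1)\le4\lambda/\ell\le(1-\pi)(1-1/\zeta).$$

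Multiplying by $e^\lambda$ at each early success and by $1/\zeta$ at each early failure therefore defines a supermartingale. Hence $\mathbb Ee^{\lambda D}\le e^{2\lambda q/\ell}\zeta^q\le e^{10\lambda q/\ell}$. $\square$

**Lemma A.3 (Approximate extrapolation).** *Let $s\ge1$. If a polynomial $\Delta$ has modulus at most $\varepsilon$ on $[-1,1]$ and at most $\Gamma$ on the disc $|z|\le4s$, then for every integer $d\ge0$,*

$$|\Delta(s)|\le(2s)^d\varepsilon+2^{-d}\Gamma.$$

*Proof.* By Cauchy's estimates, the terms of degree above $d$ contribute at most $2\Gamma(4s)^{-d-1}$ on $[-1,1]$ and at most $2\Gamma4^{-d-1}$ at $s$. Chebyshev's extremal inequality bounds a polynomial of degree at most $d$ at $s$ by $(2s)^d$ times its maximum on $[-1,1]$. Apply it to the truncation of $\Delta$ and add the remainder. $\square$

### A.3 The comparison

*Proof of Theorem A.1.* Suppose such a sampler exists. Define a *reference oracle* for every table, balanced or not, by the formulas for the guide. When $r\ell>T$, omit $\xi$ from its leaf values. In either case it does not involve $g'$. A query is answered by checking whether it names $g$ and evaluating $\tilde\rho$ at most once.

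For a fixed table, put

$$F=\sum_g\mathbb P(\text{the run on the reference oracle for }g\text{ outputs in group }g),$$

$$\Phi=1+\tfrac13(1-1/G)|\rho|.$$

By (9), $\Phi/G$ is the target mass of group $g$, averaged over independent uniform $g,g'$. Lemma 2.3 gives $0\le F\le q+1$. Let $\Delta(z)=\mathbb E_z[\Phi-F]$.

We use one moment bound repeatedly. For $i\in\{1,2\}$ and real $|z|\le r$, equation (8), Hoeffding's lemma, and $W\ge4r^2$ give

$$\mathbb E_z|\rho|^i\le\mathbb E_z\exp\big(\tfrac{2ir}9(\bar Y-\tfrac12)\big)\le\exp\big(iz/9+1/162\big). \tag{10}$$

*The value at $s$.* Jensen's inequality gives $\mathbb E_s|\rho|\ge(1+s/(9r))^r\ge e^{s/10}\ge6(q+1)$. Thus $\mathbb E_s\Phi\ge q+2$, and

$$\Delta(s)\ge1. \tag{11}$$

*The interval $[-1,1]$.* Fix a balanced table. When $r\ell\le T$, the reference oracle is the true guide. Otherwise the runs on the two oracles agree until $g'$ is queried. If exactly one of them outputs in group $g$, that run has named both $g$ and $g'$.

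For a fixed seed and either oracle, at most $(q+1)^2$ pairs $(g,g')$ have both members named. Indeed, the run can be reconstructed from the two times at which they are first named, and it then reveals the pair. The two averaged output probabilities therefore differ by at most $(q+1)^2/G^2$, where $G=2^T$. In both cases, accuracy implies

$$|\Phi-F|\le G4^{-T}+(q+1)^22^{-T}.$$

For $|z|\le1$, Hoeffding's inequality bounds the probability of an unbalanced table by $2e^{-W/(2r^2)}\le2e^{-2T}$. On such tables $|\Phi-F|\le q+1+|\rho|$. Cauchy–Schwarz and (10) now yield

$$|\Delta(z)|\le6(q+1)^22^{-T}\le e^{s/5}2^{-T}\qquad(-1\le z\le1). \tag{12}$$

*The disc $|z|\le4s$.* Fix the seed. For $1\le i\le q+1$, run the sampler as if no group were special until its queries or output name an $i$th distinct group. Declare that group to be $g$, continue, and accept if the output lies in it. Reject if there is no $i$th group.

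As in Lemma 2.3, $F$ is the sum of these $q+1$ acceptance indicators, averaged over the seed. Each procedure has at most $q$ failed tests. Lemma A.2 gives $|\mathbb E_zF|\le(q+1)e^{80s^2b}$.

To bound $\Phi$, expand $|\rho|=W^{-r}\sum_{j_1,\dots,j_r}\prod_t(8+2Y_{j_t})/9$. A row occurring $i$ times contributes the expected factor

$$\tfrac12\big((10/9)^i+(8/9)^i\big)+\tfrac z{2r}\big((10/9)^i-(8/9)^i\big).$$

So $\mathbb E_z|\rho|$ has nonnegative coefficients, and its modulus on the disc is at most its value at $4s$. With (10), we obtain

$$|\Delta(z)|\le e^{81s^2b}\qquad(|z|\le4s). \tag{13}$$

Apply Lemma A.3 to (12) and (13) with $d=120s^2b$. Since $\log_2(2s)\le s/10$,

$$|\Delta(s)|\le e^{s/5}\,2^{12s^3b-20s^3b}+e^{-2s^2b}<1.$$

This contradicts (11). $\square$

### A.4 Choice of parameters

*Lower bound in Theorem 1.2.* Write $H=\log M$, and put

$$s=\lceil100L\rceil,\qquad b=\lfloor\Lambda/(120s^6)\rfloor.$$

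If $b=0$, then $\Lambda=O(L^6)$. We use the fixed-error bound of [1, Theorem 1.1],

$$Q_{\rm pw}(n,M,1/16)=\Omega\big(\min\{M,n\sqrt H,n^2\}/\log(2n)\big).$$

Since $K(n,M,\delta)\le(1+\Lambda)\min\{M,n\sqrt H,n^2\}$, this proves the claim.

Now suppose $b\ge1$. For small $c_0$, the hypothesis $\Lambda\le e^{c_0\sqrt n}$ gives $n\ge8s^2$ unless $n$ is below an absolute constant. In that exceptional case $K$ is bounded and $Q_{\rm pw}\ge1$ suffices. Otherwise take

$$r=\min\Big\{4s\big\lceil\sqrt{H/\Lambda}\big\rceil,\ \Big\lfloor\frac n{2s}\Big\rfloor\Big\},\qquad \ell=\Big\lfloor\frac n{4r}\Big\rfloor.$$

Then $r\ge4s$, $\ell\ge8$, and $T\le\Lambda/(6s^3)$. Both $q$ and $W$ are at most $n^2\Lambda\le e^{2L}$. Hence $6(q+1)\le e^{s/10}$ and $\log_2W\le s$, so Theorem A.1 applies on at most $n$ bits. Also $4^{-T}\ge e^{-\Lambda}\ge\delta$, and the logarithmic class size is at most

$$9\cdot\frac{64s^2H}\Lambda\cdot\frac\Lambda{6s^3}\cdot\frac s{100}\le H.$$

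Therefore

$$Q_{\rm pw}(n,M,\delta)>q\ge\frac{nrb}8=\Omega\Big(L^{-7}\min\big\{n\sqrt{H\Lambda},\,n^2\Lambda\big\}\Big).\qquad\square$$
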